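# Robust Decisions from Inclusive and Exclusive Judgments: How Much Can Negative Evidence Replace?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no data from the target distribution exist, an ambiguity set can be built from examples that an expert judges compatible with the target (*inclusive*) or incompatible with it (*exclusive*). Exclusive examples are often much easier to obtain. This paper determines how far they can replace inclusive ones when the compatible distributions form an unknown convex set of dimension $d$. For volunteered examples, confining even a ball to a bounded region takes $\Theta(d^2)$ inclusive examples, whether there are $d+1$ exclusive examples or $e^{cd}$. For queried examples, suppose that $\varepsilon^{-s}$ questions may be asked before an $\varepsilon$-optimal robust decision is due. At high accuracy, the optimal number of inclusive answers is $\Theta(d^2/s)$ for $1\le s\le d/40$, with or without randomization, and it is one for $s\ge10d$. At inverse-polynomial accuracy, we prove the same lower bound for deterministic protocols and the bound $\Omega(d^2/s^3)$ for randomized ones. Recent near-quadratic lower bounds for optimization with a membership oracle count all queries. Our results show that nearly quadratically many queries must be *feasible*, even when $\exp(d^{o(1)})$ infeasible ones are free.

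## 1 Introduction

A decision taken under uncertainty is commonly judged by its expected cost. If the distribution is only known to lie in a set $K$, distributionally robust optimization solves

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb P\in K}\ \mathbb E_{\boldsymbol\xi\sim\mathbb P}\{f(\mathbf x,\boldsymbol\xi)\}. \tag{1.1}$$

In cold-start problems there is no target sample from which to estimate $K$. Robust out-of-distribution stochastic optimization [11] learns it from related distributions instead.

Han [7] adds distributions that an expert regards as incompatible with the target. Two premises support this addition: such examples are cheap, and they can close off directions that the inclusive examples leave open. That paper ends by asking how the two kinds of examples should be queried and how many are required. We study the following version of the question.

**Problem 1.** *An expert labels a distribution inclusive if it belongs to an unknown convex set $K$, and exclusive otherwise. Given a large supply of exclusive labels, how many inclusive labels are needed to confine $K$? How many are needed to solve (1.1)?*

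### Motivation

**Existing guarantees do not compare the two kinds of evidence.** In [7, Theorem 6], the estimation terms for coverage shrink with the number of inclusive examples, and those for rejection shrink with the number of exclusive examples. Neither bound says whether one kind can stand in for the other.

**Oracle lower bounds count all answers together.** A queried expert is a membership oracle [5]. Lee, Sidford and Vempala [9] optimize with $\tilde O(d^2)$ membership queries, and Vempala [17] proves that $\Omega(d^2/\log^2d)$ are necessary. Similar lower bounds hold for function values [8, 18] and for certain binary first-order oracles [2]. These statements impose no restriction on a protocol that may receive $d^3$ exclusive answers.

**The two answers have different structure.** An inclusive answer says that every constraint of $K$ holds. An exclusive answer says that some unidentified constraint fails. With exponentially many exclusive answers, a lower bound cannot afford to identify the failed constraints, or even to charge one bit per answer.

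### Contributions

- **A step law for volunteered examples.** Confining a ball takes $\Theta(d^2)$ inclusive examples for every exclusive budget between $d+1$ and $e^{cd}$. It takes none when that budget is $17^d$ (Theorem 3).
- **The exchange rate for queried examples.** With $T$ questions and high accuracy, the optimal number of inclusive answers is $\Theta(d^2\log(1/\varepsilon)/\log T)$ for $1/\varepsilon\le T\le\varepsilon^{-d/40}$. It falls to one by $T=\varepsilon^{-10d}$ (Corollary 6).
- **Lower bounds at inverse-polynomial accuracy.** The same lower bound holds there for deterministic protocols (Theorem 4). Randomized protocols need $d^{2-o(1)}$ inclusive answers whenever $T\le\exp(d^{o(1)})$ (Theorem 5).

Several ingredients come from earlier work. Theorem 4 combines a random null space with a resisting oracle [13], following the memory lower bounds of [12, 3]. Theorem 5 uses Kerger's max-affine family [8] and a continuous analogue of the coding argument of Paturi, Pudlák and Zane [15]. Using the ball as a hard instance goes back at least to volume lower bounds such as [1], and the clustering step in Theorem 3 is standard in facility location [16]. Our protocols adapt simplex rounding [10], smoothing [14] and the separation routine of [9].

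**Structure.** Section 2 defines the two forms of elicitation. Section 3 gives the protocols, and Section 4 gives the lower bounds. Section 5 records what remains open. Proofs are in Appendix A.

**Notation.** Norms are Euclidean unless indicated, $B$ is the closed unit ball, and $P_W$ is the orthogonal projection onto $W$. We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, and $d$ always exceeds a universal constant.

## 2 Proposed framework

There are $d+1$ scenarios, so a distribution is a point of
$$\Delta=\{p\in\mathbb R^d:\ p\ge0,\ \textstyle\sum_ip_i\le1\}.$$
The compatible set $K\subset\Delta$ is closed and convex. Thus mixtures of compatible distributions are compatible. The decision maker assumes nothing else about its shape.

### 2.1 Volunteered examples and fences

A strictly positive definite kernel on the scenarios induces a Euclidean distance on $\Delta$. The ambiguity sets of [7, 11] are balls in such a distance. Suppose that $K$ is a small ball of this kind, and change coordinates so that $K=B$ and $2B\subset\Delta$. The decision maker already knows that $\frac12B$ is compatible.

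The expert knows $K$ and freely chooses finite sets $\mathcal V^+\subset B$ and $\mathcal V^-\subset\mathbb R^d\setminus B$. A closed convex set in $\mathbb R^d$ is *consistent* if it contains $\mathcal V^+\cup\frac12B$ and misses $\mathcal V^-$. The examples form a *fence* if the union of all consistent sets is bounded.

This is a weak requirement. If a consistent set contains a line, the examples cannot rule out compatible distributions on the boundary of $\Delta$, however small the true ball is.

### 2.2 Queried examples and robust decisions

Return to the original coordinates and to a general $K$. Identify a decision with its expected cost, an affine function $f:\Delta\to[-1,1]$. The available decisions form a known compact convex set $\mathcal F$, as they do when mixed decisions are allowed. A decision $\hat f$ is *$\varepsilon$-optimal* if
$$\max_{p\in K}\hat f(p)\le\min_{f\in\mathcal F}\max_{p\in K}f(p)+\varepsilon .$$

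**Assumption 1.** *The set $K$ contains $p_0+\varepsilon B$ for a known $p_0$. Moreover, $0<\varepsilon\le d^{-100}$ and $s\ge1$.*

A *protocol* adaptively asks whether points belong to $K$. Its computation is unrestricted. It has *budget* $(N^+,T)$ if it returns a decision no later than its $N^+$-th inclusive answer and no later than its $T$-th question. We set $T=\lfloor\varepsilon^{-s}\rfloor$.

Let $N_{\rm det}(d,\varepsilon,s)$ be the least $N^+$ such that, for every $\mathcal F$ and $p_0$, some deterministic protocol with this budget returns an $\varepsilon$-optimal decision for every admissible $K$. Define $N_{\rm rand}(d,\varepsilon,s)$ likewise for randomized protocols with success probability at least $2/3$.

### 2.3 Interpretation of the budget

The exponent $s$ is roughly the dimension of a grid that can be searched exhaustively at resolution $\varepsilon$. A constant $s$ permits exhaustive line searches, while $s$ of order $d$ permits a search of the whole simplex. Lower bounds for $s=1$ also apply to all smaller question budgets.

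## 3 Elicitation and optimization strategies

The basic operation is a *sweep*: ask about the points of a list in order, and stop at the first inclusive answer. A sweep costs at most one inclusive answer, whatever its length.

### 3.1 Recovering the decision

Define the known concave function
$$\varphi(p)=\min_{f\in\mathcal F}\Big\{f(p)+\frac{\varepsilon^2}{2}\|\nabla f\|^2\Big\}, \tag{3.1}$$
and let $f_p$ attain the minimum. Since $\|\nabla f\|^2\le4d$, the values of $\varphi$ on $\Delta$ lie in $[-1,2]$. Put $\varphi^\star=\max_K\varphi$.

**Lemma 1.** *If $\hat p\in K$ and $\varphi(\hat p)\ge\varphi^\star-\varepsilon^6$, then $f_{\hat p}$ is $\varepsilon$-optimal.*

### 3.2 Searching with few inclusive answers

Fix an integer $M\ge4$. For a simplex $\Sigma$, let $\beta(p)\in\mathbb R^{d+1}$ be the barycentric coordinates of $p$, and put
$$G(\Sigma)=\{p\in\Delta:\ (d+1)M\beta(p)\in\mathbb Z^{d+1},\ \|\beta(p)\|_\infty\le3M\}.$$

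**Algorithm 1.**

1. Set $\Sigma=(1-\varepsilon/2)p_0+(\varepsilon/2)\Delta$ and $\ell=-1$.
2. Perform the following two steps $J=\lceil14\log(1/\varepsilon)/\log M\rceil$ times.
   - *Expand.* Sweep the points $p\in G(\Sigma)$ with $\varphi(p)\ge\ell$ and $\|\beta(p)\|_\infty\ge M$. If one is inclusive, substitute it for a vertex $i$ with $|\beta_i(p)|\ge M$, and repeat this step.
   - *Advance.* Sweep $G(\Sigma)$ in decreasing order of $\varphi$, obtaining $\hat p\in K$. Replace $\Sigma$ by $(1-1/M)\hat p+\Sigma/M$, and replace $\ell$ by $(1-1/M)\varphi(\hat p)+\ell/M$.
3. Return $f_{\hat p}$.

**Theorem 2** (Upper bounds)**.** *Under Assumption 1:*

*(a) If $s\le10d$ and $\varepsilon^{-s}\ge d^{8d}$, then $N_{\rm det}\le Cd^2/s$.*

*(b) If $100\le s\le10d$, then $N_{\rm rand}\le Cd^2\log(1/\varepsilon)/s$.*

*(c) If $s\ge10d$, then $N_{\rm det}=N_{\rm rand}=1$.*

Algorithm 1 gives (a). Part (b) estimates a separating hyperplane, recovering order $s$ of its coordinates from each sweep.

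## 4 Analysis of the value of exclusive evidence

### 4.1 The cost of a fence

**Theorem 3** (Step law)**.** *In the setting of Section 2.1:*

*(a) If $|\mathcal V^+|\le d^2/20$ and $|\mathcal V^-|\le e^{cd}$, then some consistent set contains a line.*

*(b) Some choice of $d(d+1)$ inclusive and $d+1$ exclusive examples confines every consistent set to $2dB$.*

*(c) Some choice of at most $17^d$ exclusive examples, with no inclusive example, confines every consistent set to $4B$.*

Increasing the exclusive budget from $d+1$ to $e^{cd}$ therefore saves at most a constant factor in inclusive examples. This holds even when the expert places every example optimally.

### 4.2 The cost of a robust decision

**Theorem 4** (Lower bound up to exponential budgets)**.** *Suppose that Assumption 1 holds and $s\le d/40$.*

*(a) $N_{\rm det}\ge cd^2/s$.*

*(b) If $\varepsilon\le2^{-6d}$, then $N_{\rm rand}\ge cd^2/s$.*

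*Both bounds hold when $\mathcal F$ consists of the mixtures of two actions, one of which has constant cost.*

Choosing between these actions amounts to comparing the maximum of a linear function over $K$ with a threshold. Hence the theorem also bounds the number of feasible queries needed for linear optimization with a membership oracle.

**Theorem 5** (Randomized protocols at inverse-polynomial accuracy)**.** *Under Assumption 1, $N_{\rm rand}\ge cd^2/s^3$.*

Theorems 2, 4 and 5 immediately give the following answer to the second part of Problem 1.

**Corollary 6** (Exchange law)**.** *If $\varepsilon\le d^{-8d}$, then $N_{\rm det}$ and $N_{\rm rand}$ both equal*
$$\begin{cases}\Theta(d^2/s),&1\le s\le d/40,\\ 1,&s\ge10d,\end{cases} \tag{4.1}$$
*with universal constants. If instead $\varepsilon=d^{-A}$ for a fixed $A\ge100$, and $100\le s\le d^{o(1)}$, then $N_{\rm rand}=d^{2\pm o(1)}$.*

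In the first range of (4.1), reducing the inclusive budget by a large factor $k$ requires raising the total budget to a power of order $k$. The inclusive budget stays at least of order $d$ throughout that range. A further constant-factor increase in $s$ then reduces it to one.

## 5 Concluding remarks

Under convexity alone, exclusive evidence is a weak substitute for inclusive evidence until it is plentiful enough for exhaustive search. This does not conflict with the guarantees in [7], which concern a fitted ball and a target drawn from the same population as the inclusive examples. It shows that a fence inferred from few inclusive examples must draw its strength from assumptions of that kind.

The exchange law is not fully determined at inverse-polynomial accuracy. For randomized protocols, our bounds differ by a factor of order $s^2\log d$. For deterministic protocols, our matching upper bound requires $T\ge d^{8d}$. Theorem 3 raises the possibility that deterministic protocols need nearly $d^2$ inclusive answers for all $T\le e^{cd}$, but we have not proved this. Mislabelled examples are also not covered by our upper bounds.

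## References

[1] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 2:319–326, 1987.

[2] A. Basu, P. Kerger, and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

[3] M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In *COLT*, 2023.

[4] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22:60–65, 2003.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[7] B. Han. Robust out-of-distribution stochastic optimization with heterogeneous inclusive and exclusive distribution clusters. Preprint, 2026.

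[8] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[9] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

[10] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[11] X. Li, H. Xu, X. Huang, and C. Shang. Robust out-of-distribution stochastic optimization. arXiv:2604.20147, 2026.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

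[15] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *FOCS*, 1997.

[16] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.

[17] S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

[18] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## Appendix A Proofs

### A.1 Additional notation and standard facts

**Random directions.** Let $z$ be uniform on the unit sphere of a subspace $E$ of large dimension $D$. For a fixed vector $b$ and a fixed subspace $W$ with $\dim W\le D/2$,
$$\Pr\{|\langle b,z\rangle|>\|b\|/8\}\le e^{-cD},\qquad \Pr\{\operatorname{dist}(z,W)<1/2\}\le e^{-cD}. \tag{A.1}$$
For $b$ and $W$ inside $E$, this follows from [4, Lemma 2.2]. In general, replace them by their projections onto $E$, using $\|P_Wz\|\le\|P_{P_EW}z\|$.

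**Transcripts.** A deterministic protocol's transcript is determined by the positions of its inclusive answers. The number of possible transcripts is therefore at most
$$(T+1)^{N^+}\le\varepsilon^{-2sN^+}. \tag{A.2}$$

**Coordinates for Theorems 4 and 5.** The map $p=(\mathbf 1+u)/(2d)$ sends $[-1,1]^d$ into $\Delta$, and $\|u\|_1\le3d$ on $\Delta$. An affine function of $u$ with all coefficients in $[-1,1]$ becomes an admissible cost after division by $4d$. Put $\varepsilon'=4d\varepsilon$. It suffices to use such unscaled costs, accuracy $\varepsilon'$, and convex bodies with $\varepsilon'B\subset K\subset[-1,1]^d$.

### A.2 Proof of Lemma 1

Write $\hat f=f_{\hat p}$. First-order optimality over the convex set $\mathcal F$ gives
$$f(\hat p)+\tfrac{\varepsilon^2}2\|\nabla f\|^2\ge\varphi(\hat p)+\tfrac{\varepsilon^2}2\|\nabla f-\nabla\hat f\|^2\qquad(f\in\mathcal F).$$
Adding $\langle\nabla f,v\rangle$ and minimizing over $f$ yields
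$$\varphi(\hat p+v)\ge\varphi(\hat p)+\langle\nabla\hat f,v\rangle-\|v\|^2/(2\varepsilon^2).$$
For $p\in K$, take $v=\varepsilon^4(p-\hat p)$. Then $\hat p+v\in K$ and $\|p-\hat p\|^2\le2$, so $\hat f(p)-\hat f(\hat p)\le2\varepsilon^2$. Also,
$$\hat f(\hat p)\le\varphi(\hat p)\le\min_{f\in\mathcal F}\max_Kf+2d\varepsilon^2 .$$
The total error is at most $(2d+2)\varepsilon^2\le\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let $p^\star$ maximize $\varphi$ on $K$.

**(a)** By concavity, Algorithm 1 maintains $\Sigma\subset K_\ell:=\{p\in K:\varphi(p)\ge\ell\}$.

For any point $z$ and any $\theta\in[1/M,1]$, the simplex $(1-\theta)z+\theta\Sigma$ contains a point whose barycentric coordinates are multiples of $1/((d+1)M)$. Indeed, round each coordinate of $(1-\theta)\beta(z)$ upward. The resulting sum is at most one, and the remainder can be added to any coordinate.

Suppose that $K_\ell$ contains a point with $\|\beta\|_\infty\ge3M$. By convexity it contains one with equality. Rounding with $\theta=1/2$ gives a grid point of $K_\ell$ with $M\le\|\beta\|_\infty\le3M$. Hence, when expansion stops, $\|\beta(p^\star)\|_\infty<3M$.

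Rounding $p^\star$ with $\theta=1/M$ now shows that
$$\varphi(\hat p)\ge\varphi^\star-(\varphi^\star-\ell)/M.$$
Each advance thus multiplies $\varphi^\star-\ell$ by at most $2/M\le M^{-1/2}$. At the end, $\varphi^\star-\varphi(\hat p)\le3M^{-J/2}\le\varepsilon^6$, and Lemma 1 applies.

A successful expansion multiplies $\operatorname{vol}\Sigma$ by at least $M$, and an advance multiplies it by $M^{-d}$. Initially $\operatorname{vol}\Sigma=(\varepsilon/2)^d\operatorname{vol}\Delta$. The number of successful expansions is therefore at most
$$dJ+d\log(2/\varepsilon)/\log M\le2dJ,$$
and there are at most $(2d+2)J$ sweeps.

Choose $M=\lfloor\varepsilon^{-s/(8d)}\rfloor\ge d$. Then $J\le Cd/s$. Each sweep has length at most $(6(d+1)M^2+1)^d\le M^{4d}\le\varepsilon^{-s/2}$. The number of sweeps is at most $Cd^2/s\le\varepsilon^{-s/2}$, so both budgets are met.

**(b)** Translate $p_0$ to the origin. The gauge $\Gamma$ of $K$ is convex and $1/\varepsilon$-Lipschitz. For $a>0$, one question about $v/a$ decides whether $\Gamma(v)\le a$. Points outside $\Delta$ need no question.

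Given $u\in\Delta$, draw $y$ uniformly from $u+[-\rho,\rho]^d$, where $\rho=\varepsilon^{10}$. Let $g\in\partial\Gamma(y)$, and put $t=\varepsilon^{40}$ and $h=td/\varepsilon$. Integration along the $j$-th coordinate gives
$$\mathbb E\{\Gamma(y+he_j)+\Gamma(y-he_j)-2\Gamma(y)\}\le h^2/(\rho\varepsilon).$$
By Markov's inequality, with probability at least $1-\varepsilon$ the sum of these $d$ second differences is at most $dh^2/(\rho\varepsilon^2)\le\omega:=t\varepsilon^{25}$. On this event, convexity gives
$$0\le\Gamma(y+v)-\Gamma(y)-\langle g,v\rangle\le\omega\qquad(\|v\|_1\le h). \tag{A.3}$$

Partition the coordinates into $O(d/s)$ blocks of size at most $b=\lfloor s/100\rfloor$. For a block $I$, let $v$ range over the grid of spacing $\varepsilon^{13}$ in $[-1/\varepsilon,1/\varepsilon]^I$. Sweep the questions
$$\Gamma(y+tv)\le a-t\|v\|^2/2$$
in the order $a=\omega,2\omega,\dots$, skipping those with nonpositive right side. The first inclusive answer minimizes $\Gamma(y+tv)+t\|v\|^2/2$ over the grid to within $\omega$. This takes at most $\varepsilon^{-15b-67}$ questions.

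By (A.3), the minimized function differs from a constant plus $t\|v+g_I\|^2/2$ by a number in $[0,\omega]$. Hence $\|v+g_I\|\le\varepsilon^{12}$. With $O(d/s)$ sweeps we obtain $\hat g$ satisfying $\|\hat g-g\|\le\zeta:=\varepsilon^8$.

Now run the center-of-gravity method from $\Delta$, applying this routine at each centroid $u$. Recall that $\langle g,p\rangle\le1$ on $K$ and $\langle g,y\rangle=\Gamma(y)$.

- If $\langle\hat g,u\rangle>1+2\zeta$, retain the halfspace $\langle\hat g,p-u\rangle\le0$. It contains $K$.
- Otherwise $\Gamma(u)\le1+6\zeta$. Record $u/(1+6\zeta)\in K$ and retain $\langle\nabla f_u,p-u\rangle\ge0$. Every removed point has a smaller value of $\varphi$ than $u$. If $\nabla f_u=0$, then $u$ maximizes $\varphi$ and we stop.

A cut through the centroid retains at most a fraction $1-1/e$ of the volume [6]. Unless the method stops earlier, after $Cd\log(1/\varepsilon)$ cuts some point of $(1-\varepsilon^7)p^\star+\varepsilon^7K$ has been removed, necessarily by a cut of the second kind. In either case the best recorded point has value at least $\varphi^\star-3\varepsilon^7-18\zeta$, and Lemma 1 applies.

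There are at most $Cd^2\log(1/\varepsilon)/s\le1/\varepsilon$ sweeps, and $15b+68\le s$. The failure probability is at most $Cd\varepsilon\log(1/\varepsilon)<1/3$.

**(c)** Sweep $\Delta\cap\varepsilon^9\mathbb Z^d$ in decreasing order of $\varphi$. This list has at most $\varepsilon^{-10d}$ points. It meets the ball $(1-\varepsilon^7)p^\star+\varepsilon^7(p_0+\varepsilon B)\subset K$, on which $\varphi\ge\varphi^\star-3\varepsilon^7$. Lemma 1 applies to the first inclusive point. A protocol with $N^+=0$ asks nothing and cannot solve every instance. ∎

### A.4 Proof of Theorem 3

**(a)** Put $k=\lfloor d/8\rfloor$. Adding points if necessary, assume that $|\mathcal V^+|\ge k$. For each direction $v=q/\|q\|$ with $q\in\mathcal V^-$, choose a set $Y_v$ of $k$ points of $\mathcal V^+$ nearest to $v$. Let $\theta_v\le2$ be their largest distance from $v$.

Process these directions in increasing order of $\theta_v$. Keep $v$ if $Y_v$ is disjoint from the sets of all directions already kept. At most $|\mathcal V^+|/k\le d/2$ directions are kept. For every $v$, some kept direction $u$ has $\theta_u\le\theta_v$ and $Y_u\cap Y_v\ne\emptyset$. Consequently $\|u-v\|\le2\theta_v$.

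Draw $z$ uniformly among the unit vectors orthogonal to all kept directions. Let $W_v=\operatorname{span}(\{v\}\cup Y_v)$, which has dimension at most $d/4$. Since $\langle v,z\rangle=\langle v-u,z\rangle$, (A.1) and a union bound give one $z$ such that, for every $v$,
$$|\langle v,z\rangle|\le\theta_v/4,\qquad\|P_{W_v^\perp}z\|\ge1/2 .$$

For each $v$, define
$$w_v=\frac{P_{W_v^\perp}z}{\|P_{W_v^\perp}z\|^2},\qquad v'=v-\langle v,z\rangle w_v .$$
Then $\|w_v\|\le2$, $\langle v',z\rangle=0$ and $\|v'\|^2\le1+\theta_v^2/4\le2$. The corresponding exclusive point satisfies $\langle v',q\rangle=\|q\|>1$.

If $y\in Y_v$, then $\langle v',y\rangle=\langle v,y\rangle\le1$. Any other $y\in\mathcal V^+$ has $r:=\|y-v\|\ge\theta_v$ and $\langle v,y\rangle\le1-r^2/2$. Because $w_v\perp v$,
$$\langle v',y\rangle=\langle v,y\rangle-\langle v,z\rangle\langle w_v,y-v\rangle\le1-\frac{r^2}2+\frac{\theta_vr}2\le1 .$$
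The intersection of the halfspaces $\{\langle v',\cdot\rangle\le1\}$ is therefore consistent, and it contains $\mathbb Rz$.

**(b)** Let $v$ range over the unit vertices of a regular simplex centered at the origin. For each $v$, let $e_1,\dots,e_d$ be the unit vertices of a centered regular simplex in $v^\perp$. For a small $\alpha>0$, use the inclusive points $v\cos\alpha+e_j\sin\alpha$ and the exclusive point $q=(1+\alpha^2)v$.

For any consistent set, separation gives $g=av+g'$, with $g'\perp v$, such that $\langle g,q\rangle>1$ and $\langle g,\cdot\rangle\le1$ on that set. Since $\sum_je_j=0$ and $\max_j\langle g',e_j\rangle\ge\|g'\|/d$,
$$\frac1{1+\alpha^2}<a\le\frac1{\cos\alpha},\qquad\|g'\|\le\frac{d(1-a\cos\alpha)}{\sin\alpha}\le Cd\alpha .$$
For sufficiently small $\alpha$, this forces $\|g-v\|\le1/(2d)$. Every $x$ has $\langle v,x\rangle\ge\|x\|/d$ for some vertex $v$. Hence every point of the consistent set has norm at most $2d$.

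**(c)** Take a $1/4$-net of the sphere of radius $2$ with at most $17^d$ points. A consistent set that leaves $4B$ contains a point $x$ of norm $4$. It then contains $x/2+B/4$, and hence a net point, which is impossible. ∎

### A.5 Proof of Theorem 4

Write $u=(x,\tau)\in\mathbb R^{d-1}\times\mathbb R$, and put
$$m=\lfloor(d-1)/2\rfloor,\qquad k=\lfloor(d-1)/4\rfloor,\qquad\rho=\varepsilon^{1/4}.$$
Suppose that $N^+\le mk/(18s)$. Since $s\le d/40$, we also have $k\le mk/(18s)$.

The two actions have costs $\tau$ and a constant $\vartheta$. If $\max_K\tau\ge\vartheta+3\varepsilon'$, an $\varepsilon'$-optimal mixture gives weight at most $1/3$ to the first action. If $\max_K\tau\le\vartheta-3\varepsilon'$, it gives weight at least $2/3$. No output is correct in both cases.

**A common restriction on all transcripts.** Fix a deterministic protocol, or fix the coins of a randomized one. Let $A$ be an $m\times(d-1)$ standard Gaussian matrix, and define
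$$E=\ker A,\qquad H=\{(x,\tau)\in[-1,1]^d:\ \|Ax\|_\infty\le\varepsilon^{1/2}\}.$$
Call a sequence $x_1,\dots,x_k$ *separated* if each term is at distance at least $\rho$ from the span of its predecessors.

Fix a separated sequence and a row $a$ of $A$. Given the earlier inner products, $\langle a,x_j\rangle$ is Gaussian with standard deviation at least $\rho$. It lies in $[-\varepsilon^{1/2},\varepsilon^{1/2}]$ with probability at most $\varepsilon^{1/4}$. Thus the whole sequence satisfies $\|Ax_j\|_\infty\le\varepsilon^{1/2}$ with probability at most $\varepsilon^{mk/4}$.

By (A.2), the probability that *any* possible transcript contains $k$ questions in $H$ with separated $x$-parts is at most
$$\varepsilon^{-2s(N^++k)}\,\varepsilon^{mk/4}\le\varepsilon^{mk/36}. \tag{A.4}$$
Call $A$ *good* if there is no such transcript and every row has norm at most $d$. Then $A$ is good with probability $1-o(1)$, and a good $A$ gives $\varepsilon'B\subset H$.

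During a run, keep a list $x_1,\dots,x_t$ with span $S_t$, starting from $S_0=\{0\}$. When a question $(x,\tau)\in H$ has $\operatorname{dist}(x,S_t)\ge\rho$, append $x$ before answering. Call the current length the *stage*. For good $A$, the stage stays below $k$ however the questions are answered. Every question in $H$ answered at stage $t$ satisfies
$$\operatorname{dist}(x,S_t)<\rho. \tag{A.5}$$

**(a)** Fix a good $A$. On entering stage $t\ge0$, choose a unit vector $v_t\in E$ orthogonal to $S_t$ and to $v_0,\dots,v_{t-1}$. This is possible because $2t<\dim E$. Answer according to
$$K_t=\{(x,\tau)\in H:\ \tau\le2(j+1)\rho+\langle v_j,x\rangle\ \text{ for }0\le j\le t\}.$$

These sets decrease, so exclusive answers remain valid. By (A.5), an inclusive point from stage $t$ has $|\langle v_j,x\rangle|\le\rho$ for all $j\ge t$. In particular, $\tau\le(2t+3)\rho$, and the point satisfies every later constraint.

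If the run ends at stage $t$, its transcript is therefore valid for both $K_t$ and $K_t\cap\{\tau\le d\rho\}$. Both sets contain $\varepsilon'B$. The first also contains
$$(t+1)^{-1/2}\,(v_0+\dots+v_t,\ 1),$$
whose height is at least $d^{-1/2}$. With $\vartheta=1/(2\sqrt d)$, the protocol fails on one of the two sets.

**(b)** Given $A$, draw independent uniform unit vectors $v_1,\dots,v_k\in E$. Put
$$z_j=\sum_{i\le j}32^{-i}v_i,\qquad r_j=32^{-j}/8 .$$
Then $\|z_i-z_j\|\le r_j/2$ for $i>j$. The assumption $\varepsilon\le2^{-6d}$ gives $\rho\le r_k$. Let $K^{\rm hi}$ consist of the points of $H$ satisfying
$$\tau\le\tfrac12+2^{-j}(r_j-\|x-z_j\|),\qquad j\in[k], \tag{A.6}$$
and let $K^{\rm lo}=K^{\rm hi}\cap\{\tau\le1/2\}$.

These bodies are independent of the protocol's coins, and both are admissible when $A$ is good. At $x=z_k$, the first reaches height $1/2+64^{-k}/16$. Choose $\vartheta=1/2+64^{-k}/32$, noting that $64^{-k}/32\ge3\varepsilon'$.

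If $\|x-z_j\|\ge3r_j$, then for every $i>j$,
$$2^{-i}(\|x-z_i\|-r_i)\le2^{-j-1}(\|x-z_j\|+r_j)\le2^{-j}(\|x-z_j\|-r_j).$$
At such a point, constraint $j$ implies all later constraints and also $\tau\le1/2$.

Consider an auxiliary run that answers at stage $t$ using only $H$ and the first $t+1$ constraints in (A.6). If stage $t$ is reached, $S_t$ is determined by the coins, $A$ and $v_1,\dots,v_t$. Apply (A.1) to $v_{t+1}$ and the subspace $S_t+\mathbb Rz_t$, whose dimension is at most $k\le\frac12\dim E$. Except with probability $e^{-cd}$,
$$\operatorname{dist}(z_{t+1},S_t)\ge4r_{t+1}.$$
By (A.5), every question in $H$ at that stage then has $\|x-z_{t+1}\|\ge3r_{t+1}$. Its answer is correct for both bodies.

A union bound over the stages shows that, with probability $1-o(1)$, both bodies are admissible and produce the same transcript. The two average success probabilities thus sum to at most $1+o(1)$. The protocol's guarantee makes their sum at least $4/3-o(1)$, a contradiction. ∎

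### A.6 Proof of Theorem 5

Put $n=\lfloor d/2\rfloor$, $h=\varepsilon^{1/2}$ and $\eta=\varepsilon^{1/8}$. Write $u=(y,z)\in\mathbb R^n\times\mathbb R^n$, ignoring the last coordinate if $d$ is odd. Draw independent standard Gaussian rows $w_1,\dots,w_n\in\mathbb R^n$, and let
$$K_w=\Big\{u\in[-1,1]^d:\ y_i\le\frac12+\frac{\langle w_i,z\rangle}{2d^2}\ \text{ for }i\in[n]\Big\}.$$
Call $w$ *regular* if every row has norm at most $d$. This has probability $1-o(1)$, and it implies $[-1/4,1/4]^d\subset K_w$.

Decisions are vectors $a\in\mathbb R^n$ with $\|a\|\le d$ and cost $\frac1n\sum_iy_i-\langle a,z\rangle/(2d^2)$. For regular $w$, the worst-case cost is
$$\frac12+\frac{\|\bar w-a\|_1}{2d^2},\qquad\bar w=\frac1n\sum_iw_i .$$
Given the other rows, a successful output therefore places $w_i$ in a ball of radius $\sigma=4d^4\varepsilon$. Fix the protocol's coins so that $w$ is regular and the output succeeds with probability at least $0.6$.

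Questions outside the cube can be discarded. Any other question $e$ is inclusive exactly when $\ell_{e,i}(w_i)\le0$ for all $i$, for certain affine functions $\ell_{e,i}$. For a transcript, let $L$ be the set of all $w$ producing it.

For $w\in L$, let $L_i(w)$ be the set of replacements for $w_i$ that remain in $L$. This set is convex. It is defined by the inequalities $\ell_{e,i}\le0$ for inclusive questions and $\ell_{e,i}>0$ for exclusive questions that all other rows accept. Call the latter questions *critical for $i$*. Call row $i$ *pinned* if $L_i(w)\subset w_i+hB$.

We first show that success usually pins every row. We then show that each transcript can pin only a set of very small Gaussian measure.

**Step 1: success pins the rows.** Fix all rows except $w_i$. The possible sections $L_i$ partition $\mathbb R^n$, and the output is constant on each. In one section, let $G$ be the set of values giving a regular, successful instance. Its diameter is at most $2\sigma$.

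If some point of $G$ is not pinned, convexity gives $v\in L_i$ at distance exactly $h$ from that point. Consider the sets
$$G_j=(1-t_j)G+t_jv\subset L_i,\qquad t_j=5j\sigma/h\le1/n,\quad j=0,1,\dots$$
Distances from $v$ to points of $G_j$ lie within $2\sigma$ of $h-5j\sigma$, so these sets are disjoint. The map from $G$ to $G_j$ has Jacobian at least $1/3$. It moves points of norm at most $d$ by at most $h$, so it retains at least $0.9$ of their Gaussian density. Consequently,
$$\Pr\{w_i\in G\}\le\frac{20\sigma n}{h}\Pr\{w_i\in L_i\}.$$
Sum over sections and rows, and integrate over the fixed rows. Since $20\sigma n^2/h<0.1$,
$$\Pr\{w\text{ is regular and all its rows are pinned}\}\ge1/2. \tag{A.7}$$

Set $\kappa=\lceil32s\rceil$ and $r=\lceil n/(192\kappa s)\rceil$. We will prove that every fixed transcript satisfies
$$\Pr\{w\in L,\ w\text{ is regular, and all its rows are pinned}\}\le6\varepsilon^{rn/16}. \tag{A.8}$$
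Together, (A.2), (A.7) and (A.8) give $2sN^+\ge rn/16-1$. This implies $N^+\ge cd^2/s^3$.

**Step 2: remove questions that nearly touch many constraints.** A *record* of length $t$ is a sequence $(e_1,I_1),\dots,(e_t,I_t)$, where each $e_j$ is a question of the fixed transcript and each $I_j$ is a set of $\kappa$ rows. It defines subspaces
$$V_i=\operatorname{span}\{\nabla\ell_{e_j,i}:\ i\in I_j\}.$$
Relative to this record, call $(e,i)$ *tight* if
$$P_{V_i^\perp}\nabla\ell_{e,i}\ne0\quad\text{and}\quad|\ell_{e,i}(w_i)|\le\eta\,\|P_{V_i^\perp}\nabla\ell_{e,i}\|.$$
A record is *valid* for $w$ if, for every $j$ and every $i\in I_j$, the pair $(e_j,i)$ is tight relative to the preceding part of the record.

Validity depends only on the projections $P_{V_i}w_i$. Each tight pair confines a new standard Gaussian coordinate to an interval of length $2\eta$. A given record of length $t$ is therefore valid with probability at most $\eta^{\kappa t}$, and validity implies $\sum_i\dim V_i=\kappa t$. There are at most $(Tn^\kappa)^t\le\eta^{-\kappa t/2}$ records of that length. Hence
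$$\sum_{\text{records}}\Pr\{\text{valid}\}\le2,\qquad\sum_{\text{records with }\kappa t>n^2/4}\Pr\{\text{valid}\}\le2\varepsilon^{n^2/64}. \tag{A.9}$$

Every $w$ has a valid record that cannot be extended. Relative to such a record, each question is tight in fewer than $\kappa$ rows.

Fix a record with $\kappa t\le n^2/4$, and condition on projections $P_{V_i}w_i$ that make it valid. Let $F$ be the event in (A.8), together with the requirement that each question is tight in fewer than $\kappa$ rows. By (A.9) and $r\le n/4$, it suffices to prove the conditional bound
$$\Pr\{F\}\le2\varepsilon^{rn/16}. \tag{A.10}$$

**Step 3: localize the remaining rows.** At least $n/2$ rows have $\dim V_i\le n/2$. Call them *free*. A free row ranges over an affine space of dimension $n_i\ge n/2$. Partition that space into half-open cubes of side $\eta/\sqrt n$, and condition further on the cube $Q_i$ containing $w_i$. The rows remain independent.

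Call a question *undecided in a free row $i$* if the truth of $\ell_{e,i}\le0$ varies on $Q_i$. Since $\operatorname{diam}Q_i\le\eta$, this forces $(e,i)$ to be tight.

We may assume that $F$ is possible under the conditioning. Then each question is undecided in fewer than $\kappa$ free rows. Each cube also contains a point of norm at most $d$, so the Gaussian density varies on it by a factor of at most two. For every fixed point $b$ and every free row,
$$\Pr\{\|w_i-b\|\le h\}\le2(2h\sqrt n/\eta)^{n_i}\le\varepsilon^{n/8}. \tag{A.11}$$

**Step 4: reconstruct a random set of rows.** For $w\in F$ and a free row $i$, let $b_i$ be the minimum-norm point of the closure of $L_i(w)\cap Q_i$. Pinning gives $\|w_i-b_i\|\le h$.

This closure is the polyhedron obtained by making all its defining inequalities non-strict. By the optimality conditions and Carathéodory's theorem for cones, some $n$ or fewer of these inequalities already have minimum-norm point $b_i$ within the affine space. Fix such a selection, and let $J_i$ be the critical questions occurring in it.

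Independently choose a uniform set $R$ of $r$ free rows. For $i\in R$, let $M_i$ consist of the questions in $J_i$ that are undecided in some row of $R\setminus\{i\}$. For every fixed $w\in F$,
$$\mathbb E_R\sum_{i\in R}|M_i|\le rn\kappa\,\frac{r-1}{n/2-1}\le3\kappa r(r-1)\le\frac{rn}{64s}.$$
By Markov's inequality and averaging, some fixed $R$ satisfies
$$\Pr\{F\}\le2\Pr\Big\{F,\ \sum_{i\in R}|M_i|\le\frac{rn}{32s}\Big\}. \tag{A.12}$$

Condition on all rows outside $R$. For $i\in R$, let $D_i$ be the part of $\overline{Q_i}$ satisfying the following inequalities:

- $\ell_{e,i}\le0$ for every inclusive question $e$;
- $\ell_{e,i}\ge0$ for every exclusive question $e$ that is accepted by all rows outside $R$ and throughout $Q_j$ for every $j\in R\setminus\{i\}$.

The conditioning determines $D_i$. On $F$, it contains the closure of $L_i(w)\cap Q_i$, and its inequalities include all the selected ones except possibly those indexed by $M_i$. Therefore $b_i$ is the minimum-norm point of
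$$D_i\cap\{\ell_{e,i}\ge0\ \text{ for all }e\in M_i\}.$$
The sets $M_i$ thus determine all the points $b_i$ with $i\in R$.

In the event on the right of (A.12), the number of choices for these sets is at most
$$(nT+1)^{rn/(32s)}\le\varepsilon^{-rn/16}.$$
For each choice, independence and (A.11) bound the probability that $\|w_i-b_i\|\le h$ for all $i\in R$ by $\varepsilon^{rn/8}$. A union bound proves (A.10), and hence (A.8) and the theorem. ∎
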